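# Measuring Green Silence: Root-n selection correction without sparsity for independent or Markov characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

How much do silent firms emit? High-dimensional Heckman corrections answer this question under sparsity, normal errors and exclusion restrictions. We construct root-$n$ confidence intervals for the mean outcome of all firms, and of the silent ones, with none of the three. We assume instead that both equations are additive with bounded signal variance, and that the $p$ characteristics are independent sub-Gaussian blocks or a finite-state Markov chain with transition probabilities bounded below. One continuous regressor, independent of the rest, enters both equations linearly and shifts disclosure. The link is unknown but analytic in a strip. Unobserved confounding must be a sum of independent, individually weak causes, which includes Heckman's normal errors. The intervals are uniformly valid when $\log p\le n^{1-\delta}$ for some $\delta>0$. The exponent is sharp: when $\log p\ge n^{1-o(1)}$, no estimator is uniformly root-$n$ consistent, even with data missing at random. In this model, selection on unobservables can therefore be corrected far beyond $p\asymp n^2$, past which it cannot be tested for.

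**Keywords:** sample selection, dense confounding, inverse Mills ratio, minimax rate.
**JEL Classification:** C12, C14, C24, C55, Q54.

# 1 Introduction

Carbon disclosure is voluntary, and the firms that report are not a random sample. Chen, Lioui and Scaillet (2025) call the resulting gap green silence. They model emissions as an additive function of many firm characteristics, add the bias correction of Heckman (1979), and impute the missing values. Their theory assumes normal errors, sparse equations and nearly disjoint active sets. Their data are hard to reconcile with sparsity: of 173 characteristics, all but 31 enter the disclosure equation in some year, and all but two enter the scope 1 emission equation. Can we learn what the silent firms emit when nearly everything matters, and nothing is excluded?

Existing high-dimensional theory suggests that we cannot. Double machine learning needs consistent nuisance estimates (Chernozhukov et al. (2018), Bia et al. (2024)). The double lasso Heckman estimator of Hirukawa et al. (2023) needs sparsity. With data missing at random, the minimal sparsity result of Liu et al. (2023) still requires one model to have $o(\sqrt n/\log p)$ active variables.

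The closest work without sparsity takes $p$ proportional to $n$ and rules out selection on unobservables. Celentano and Wainwright (2023) obtain consistency with Gaussian covariates. Chen, Liu and Mukherjee (2024) obtain root-$n$ inference, and extend the rate to independent components with delocalised coefficients. Both take the covariance matrix as known when $p>n$. Chernozhukov and Shi (2026) remove the part of a dense bias that lies along a learned direction. Without structure on the covariates, consistency is impossible in high dimensions (Robins and Ritov (1997), Zeng et al. (2024)).

Giving up normality raises a second obstacle, even for small $p$. The level of the outcome is then usually identified at infinity, and the rate is slower than root-$n$ in general (Chamberlain (1986), Andrews and Schafgans (1998), Khan and Tamer (2010), Goh (2017)). The special regressor of Lewbel (2007) requires a large support. Without exclusion restrictions, Honoré and Hu (2020) bound the slopes, while Pan and Zhang (2024) and Kim and Lee (2025) identify them from nonlinearity.

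We overcome both obstacles with one observation. A characteristic either affects disclosure strongly enough to be found, or it is so weak that it can be left in the error term. The weak characteristics may jointly create a bias of order one. But this bias has a known shape. It is a combination of finitely many derivatives of the propensity score, up to an error smaller than $n^{-1/2}$, and the first term is the inverse Mills ratio. We estimate the few coefficients of this combination and never estimate the individual weak effects.

Our setting has additive equations, independent or Markov characteristics, one independent continuous regressor that shifts disclosure, an analytic link, and individually weak unobserved confounders. In that setting we show:

i) A linear method of moments estimator of the mean outcome, overall and among silent firms, is root-$n$ consistent and asymptotically normal whenever $\log p\le n^{1-\delta}$ for some $\delta>0$. This holds uniformly over dense, sparse and mixed coefficients (Theorem 1).

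ii) No estimator attains that rate uniformly when $\log p\ge n^{1-o(1)}$ (Theorem 2).

iii) When $p/n^2\to\infty$, selection on unobservables cannot be tested for, and pairwise independence of the characteristics is not enough for i) (Proposition 3).

Result i) is, to our knowledge, new even for data missing at random. It moves root-$n$ inference without sparsity from $p\asymp n$ to nearly exponential dimension. The independent regressor and the analytic link are the price, and the papers on proportional asymptotics do not need them.

Several ingredients are borrowed. The split of a linear threshold function into a few large weights and a nearly Gaussian remainder follows Servedio (2007), and marginal screening follows Fan and Lv (2008). Lemma 3 is a cumulant expansion of the type in Barbour (1986) and, under dependence, Rinott and Rotar (2003). Lee (1982) proposed Edgeworth terms as a flexible selectivity correction. We integrate by parts as in Stoker (1986), and weight by inverse density in the spirit of Lewbel and Schennach (2007). The hiding argument in the lower bounds is the second moment method of Ingster et al. (2010).

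Section 2 presents the model and the identification argument. Section 3 constructs the estimator and gives its limiting distribution. Section 4 establishes the limits of selection correction, and Section 5 concludes. All proofs are in the Appendix.

# 2 A high-dimensional selection model without sparsity

## 2.1 Model setup

Let $Y$ be the outcome, for instance log emissions, and let $D$ indicate disclosure. We observe $2n$ i.i.d. copies of $O=(W,X,D,DY)$, where $X=(X_1,\dots,X_p)$ and

$$\texttt{outcome:}\quad Y=\mu+b(W-\mathsf EW)+\sum_{j=1}^pf_j(X_j)+\epsilon, \tag{1}$$

$$\texttt{sample selection:}\quad D=\mathbf 1\Big(W+\sum_{j=1}^pg_j(X_j)+v>0\Big). \tag{2}$$

All $f_j(X_j)$ and $g_j(X_j)$ are centred. The unit coefficient on $W$ fixes the scale and sign of the index, and $v$ absorbs the intercept. The targets are

$$\mu=\mathsf E[Y]\qquad\text{and}\qquad\nu=\mathsf E[Y\mid D=0].$$

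We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Fix $K\ge10$ and $a\in(0,1/20]$.

**Assumption 1.** *The quantities $|\mu|$, $|b|$, $\|W\|_8$ and $\sum_j(\|f_j\|_2^2+\|g_j\|_2^2)$ are at most $K$. The regressor $W$ has a density that is at least $1/K$ on $[0,1]$.*

**Assumption 2.** *One of the following designs holds, and we know which.*

*(I) The $X_j$ are independent vectors of dimension at most $n^{1/5}$, and $f_j,g_j$ are affine. For every unit vector $u$, $\mathrm{Var}(u^\top X_j)\ge1/K$ and $\|u^\top(X_j-\mathsf EX_j)\|_{\psi_2}\le K$.*

*(M) The sequence $X_1,\dots,X_p$ is a possibly inhomogeneous Markov chain on a known set of at most $K$ states. All initial and transition probabilities are at least $1/K$. The functions $f_j,g_j$ are arbitrary.*

**Assumption 3.** *The errors are finite sums $\epsilon=\epsilon_0+\sum_{l\ge1}\epsilon_l$ and $v=v_0+\sum_{l\ge1}v_l$. The variables $W$, $X$, $v_0$ and the pairs $(\epsilon_l,v_l)$, $l\ge1$, are mutually independent. The pairs are centred, and*

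$$\sum_{l\ge1}\big(\|\epsilon_l\|_{\psi_2}^2+\|v_l\|_{\psi_2}^2\big)\le K,\qquad\max_{l\ge1}\|v_l\|_{\psi_2}\le Kn^{-a}.$$

*Conditionally on all these variables, $\epsilon_0$ has mean zero, variance at least $1/K$, and $L^8$ norm at most $K$.*

**Assumption 4.** *The link $F(x)=\mathsf P[v_0>-x]$ extends analytically to the strip $|\mathrm{Im}\,z|<1/K$, where $|F|\le K$. Moreover, $\int F'\ge1/K$ and $\int|x|F'(x)\,dx\le K$. We allow $v_0=\pm\infty$.*

Let $\mathcal P_n(K,a)$ be the set of models that satisfy Assumptions 1–4. The link and the laws of $W$, $X$ and the errors are unknown.

Assumption 1 imposes no sparsity and no minimal signal on the $X_j$. Every variable may enter both equations, and $W$ may have bounded support. In design (I), a block can hold the kernel features of one characteristic, as in Chen, Lioui and Scaillet (2025), or a group of correlated characteristics. In design (M), $X_j$ can be a portfolio assignment.

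Assumption 3 covers data missing at random, for which there are no pairs. For $K$ large enough, it also covers Heckman's model with any nonsingular covariance matrix: a bivariate normal vector is a small spherical normal vector plus $n$ i.i.d. normal pairs. It further allows skewed or discrete unobserved causes, which may have large effects on $Y$. Assumption 4 covers the probit, logit and complementary log-log links, and their rescalings that stay away from zero and one.

## 2.2 Identification issues in a dense system

For a nonempty $H\subset\{1,\dots,p\}$, define a dictionary $\mathcal Q(H)$ of functions of $X_H$. In design (I), it is the space of affine functions. In design (M), with $H=\{j_1<\dots<j_h\}$, it is spanned by the functions of $X_{j_1}$ and of the consecutive pairs $(X_{j_{s-1}},X_{j_s})$. Put

$$U=Y-bW,\qquad S=\sum_jg_j(X_j)+\sum_{l\ge1}v_l,\qquad\pi(w,X_H)=\mathsf E[F(w+S)\mid X_H].$$

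Thus $\pi$ is the propensity score given $W=w$ and $X_H$.

**Proposition 1 (Higher-order Mills ratios).** *Let Assumptions 1–4 hold, let $k\ge1$, and suppose that $\max_{j\notin H}\|g_j\|_2\le C_0n^{-a}$. There are $q_0,\dots,q_k\in\mathcal Q(H)$, with $q_0=\mathsf E[U\mid X_H]$ and $\|q_r\|_2\le C$, such that for all $w$ and $X_H$,*

$$\Big|\mathsf E[DU\mid W=w,X_H]-\sum_{r=0}^kq_r(X_H)\,\partial_w^r\pi(w,X_H)\Big|\le Cn^{-ak}. \tag{3}$$

*The constant $C$ depends only on $K$, $k$ and $C_0$.*

After division by $\pi$, the term $r=1$ is proportional to $\partial_w\pi/\pi$, the inverse Mills ratio of a probit model. The remainder is $o(n^{-1/2})$ once $k>1/(2a)$, whatever the value of $p$.

Integration by parts removes the unknown $\pi$ from (3). Let $\varphi=(\varphi_0,\dots,\varphi_m)^\top$ with $\varphi_l(w)=w^{k+l}(1-w)^k$. Let $Q\in\mathbb R^d$ be a basis of $\mathcal Q(H)$. For $\gamma=(\gamma_W,\gamma_0,\dots,\gamma_k)\in\mathbb R^{1+(k+1)d}$, define

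$$\psi(O;\gamma)=D\Big\{\varphi(W)(Y-\gamma_WW)-\sum_{r=0}^k(-1)^r\varphi^{(r)}(W)\,Q^\top\gamma_r\Big\}\otimes Q \tag{4}$$

for $W\in[0,1]$, and set $\psi=0$ otherwise. This score is affine in $\gamma$. Write

$$J=-\partial\psi/\partial\gamma^\top,\qquad B=\int_0^1\mathsf E[J\mid W=w]\,dw.$$

**Proposition 2 (Rank condition).** *There are $m_0$ and $c>0$, depending only on $K$ and $k$, with the following property. Under Assumptions 1–4, for every $H$, every $m\ge m_0$ and every orthonormal basis $Q$ whose first element is 1, we have $\|B\gamma\|\ge c\|\gamma\|$ for all $\gamma$.*

This result replaces the exclusion restriction. Its proof uses the behaviour of the link at infinity, but the moments only use firms with $W\in[0,1]$.

# 3 Root-n inference for the mean outcome of silent firms

## 3.1 Screening and moment estimation

We rank the characteristics by a score $s_j$. In design (I), $s_j=\|\mathrm{Cov}(X_j,D)\|$. In design (M),

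$$s_j=\max_{x,x',y}\big|\mathsf P[D=1\mid X_j=x,N_j=y]-\mathsf P[D=1\mid X_j=x',N_j=y]\big|,$$

where $N_j$ collects the one or two neighbours of $X_j$ in the chain.

---

**Algorithm 1: Selection correction without sparsity**

**Input:** two subsamples of size $n$, and integers $k$ and $m$.

1. Compute the sample analogues $\hat s_j$ on the first subsample. Let $H$ index the $h=\min(p,\lceil n^{2a}\rceil)$ largest. Use only the second subsample from now on, and denote its averages by bars.
2. Divide $[0,1]$ into $M=\lceil n^{2/3}\rceil$ equal bins. If $W_i$ is in a bin that holds $n_i$ firms, set $\omega_i=n/(Mn_i)$. If $W_i\notin[0,1]$, set $\omega_i=0$.
3. Form $\hat\psi(\gamma)=n^{-1}\sum_i\omega_i\psi(O_i;\gamma)$, $\hat B=n^{-1}\sum_i\omega_iJ_i$ and $\hat\Omega=I_{m+1}\otimes(\overline{QQ^\top})^{-1}$. Set $\hat\Gamma=(\hat B^\top\hat\Omega\hat B)^{-1}\hat B^\top\hat\Omega$ and $\hat\gamma=\hat\Gamma\hat\psi(0)$.
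4. Let $R=(W,Q^\top,0,\dots,0)^\top$, so that $R^\top\gamma=\gamma_WW+Q^\top\gamma_0$.

**Output:** $\hat\mu=\bar R^\top\hat\gamma$ and $\hat\nu=(\hat\mu-\overline{DY})/(1-\bar D)$.

---

For standard errors, let $\hat\eta_i=\bar R^\top\hat\Gamma\psi(O_i;\hat\gamma)$, and let $\tilde\eta_i$ be its average over the bin of firm $i$. Define

$$\hat\xi_i=R_i^\top\hat\gamma-\hat\mu+\omega_i(\hat\eta_i-\tilde\eta_i),\qquad\hat\zeta_i=\frac{\hat\xi_i-(D_iY_i-\overline{DY})+\hat\nu(D_i-\bar D)}{1-\bar D}.$$

Put $\hat\sigma_\mu^2=n^{-1}\sum_i\hat\xi_i^2$ and $\hat\sigma_\nu^2=n^{-1}\sum_i\hat\zeta_i^2$. Neither the estimates nor the standard errors depend on the choice of basis $Q$. We define them arbitrarily if a denominator vanishes or a matrix is singular.

## 3.2 Asymptotic normality

**Theorem 1 (Root-$n$ inference without sparsity).** *Fix $K$, $a$, an integer $k>1/(2a)$ and an integer $m\ge m_0(K,k)$. Suppose that $\log p\le n^{1-2a}$. Then, uniformly over $\mathcal P_n(K,a)$,*

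$$\frac{\sqrt n(\hat\mu-\mu)}{\hat\sigma_\mu}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\sqrt n(\hat\nu-\nu)}{\hat\sigma_\nu}\xrightarrow{d}\mathcal N(0,1).$$

*With probability tending to one uniformly, $\hat\sigma_\mu$ and $\hat\sigma_\nu$ lie between two positive constants that depend only on $K$, $k$ and $m$.*

The class contains models in which neither the outcome regression nor the propensity score can be estimated consistently. The result also applies to treatment effects. If both potential outcomes satisfy our assumptions, we can run Algorithm 1 on each arm, with $(1-W,1-D)$ in place of $(W,D)$ for the controls. The difference is root-$n$ consistent for the average treatment effect.

# 4 The limits of selection correction

## 4.1 A sharp threshold for the dimension

**Theorem 2 (Impossibility beyond the threshold).** *Suppose that $\liminf_n\log\log p/\log n\ge1$. For every $A>0$,*

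$$\liminf_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{\mathsf P\in\mathcal P_n(K,a)}\mathsf P\big[\sqrt n\,|\tilde\mu-\mu|>A\big]\ge\frac12,$$

*where the infimum is over all estimators. The same holds for $\nu$. Both statements remain true in the submodel where the $X_j$ are independent random signs, $W$ is uniform on $[0,1]$, and $\epsilon,v$ are independent standard normal variables.*

The submodel belongs to both designs. Combining Theorem 1 with Theorem 2 along subsequences gives the following characterisation.

**Corollary 1.** *In either design, $\mu$ and $\nu$ admit estimators that are root-$n$ consistent uniformly over $\mathcal P_n(K,a)$ for some $a\in(0,1/20]$ if and only if*

$$\limsup_{n\to\infty}\frac{\log\log p}{\log n}<1.$$

## 4.2 Testing for selection bias, and the role of dependence

**Proposition 3.** *Suppose that $p/n^2\to\infty$.*

*(a) Consider the models in $\mathcal P_n(K,a)$ with standard normal characteristics and bivariate normal errors. There is a sequence of such models with $\mathrm{Corr}(\epsilon,v)=1/2$ against which every test of $\mathrm{Corr}(\epsilon,v)=0$ has power at most its size plus $o(1)$.*

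*(b) Let $p+1$ be a power of two. If mutual independence of the $X_j$ in design (I) is weakened to pairwise independence, the lower bound of Theorem 2 holds for $\mu$ and $\nu$.*

Part (a) does not conflict with tests that assume sparsity. It says that without sparsity, many weak observed confounders look like one unobserved normal confounder. Theorem 1 corrects for both without telling them apart. Part (b) shows that uncorrelated, bounded characteristics are not sufficient for this.

# 5 Concluding thoughts

In our model, the mean outcome of silent firms can be estimated at the parametric rate without selecting the right variables and without first estimating a coefficient of selection on unobservables. The Heckman correction, extended by a fixed number of derivatives, absorbs every cause of disclosure that is too weak to be found.

The theory has three limitations. The constant $m_0$ comes from a compactness argument, and the variance may be very large when $k$ is large, so we make no claim about samples of a few thousand firms. The independence of $W$ is restrictive, and firm size would not satisfy it without adjustment. Finally, the targets are means on the additive scale. If $Y$ is log emissions, we obtain the geometric mean for silent firms, and not their total in tonnes.

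# References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model, *Review of Economic Studies* **65**: 497–517.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem, *Probability Theory and Related Fields* **72**: 289–303.

Bia, M., Huber, M. and Lafférs, L. (2024). Double machine learning for sample selection models, *Journal of Business & Economic Statistics* **42**: 958–969.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models, arXiv:2309.01362.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring, *Journal of Econometrics* **32**: 189–218.

Chen, C. Y.-H., Lioui, A. and Scaillet, O. (2025). Green silence: Double machine learning carbon emissions under sample selection bias, working paper.

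Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics, arXiv:2408.06103.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters, *Econometrics Journal* **21**: C1–C68.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML, arXiv:2611.33069.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space, *Journal of the Royal Statistical Society B* **70**: 849–911.

Goh, C. (2017). Rate-optimal estimation of the intercept in a semiparametric sample-selection model, arXiv:1710.01423.

Heckman, J. J. (1979). Sample selection bias as a specification error, *Econometrica* **47**: 153–161.

Hirukawa, M., Liu, D., Murtazashvili, I. and Prokhorov, A. (2023). DS-HECK: Double-lasso estimation of Heckman selection model, *Empirical Economics* **64**.

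Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* **58**: 13–30.

Honoré, B. E. and Hu, L. (2020). Selection without exclusion, *Econometrica* **88**: 1007–1029.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression, *Electronic Journal of Statistics* **4**: 1476–1526.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation, *Econometrica* **78**: 2021–2042.

Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable, arXiv:2502.05353.

Lee, L.-F. (1982). Some approaches to the correction of selectivity bias, *Review of Economic Studies* **49**: 355–372.

Lewbel, A. (2007). Endogenous selection or treatment model estimation, *Journal of Econometrics* **141**: 777–806.

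Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations, *Journal of Econometrics* **136**: 189–211.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity, arXiv:2305.04174.

Pan, Z. and Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions, arXiv:2412.01208.

Rinott, Y. and Rotar, V. (2003). On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method, *Probability Theory and Related Fields* **126**: 528–570.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statistics in Medicine* **16**: 285–319.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator, *Computational Complexity* **16**: 180–209.

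Stoker, T. M. (1986). Consistent estimation of scaled coefficients, *Econometrica* **54**: 1461–1481.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates, arXiv:2405.00118.

# Appendix: Proof of theorems

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$, $k$, $m$ and $C_0$. By Cauchy's estimate, each derivative of $F$ is bounded on the real line by a constant that depends only on $K$ and its order.

## A.1 Moments and screening

**Lemma 1.** *(i) For every $H$ and $q\in\mathcal Q(H)$, $\|q\|_8\le C\|q\|_2$. Every partial sum of the $f_j$, $g_j$, $\epsilon_l$ or $v_l$, $l\ge1$, has $L^8$ norm at most $C$.*

*(ii) For each $A>0$ there is $c_A>0$, depending only on $A$ and $K$, such that $\mathsf E[F(x+1+Z)-F(x+Z)]\ge c_A$ whenever $|x|\le A$ and $\mathsf E|Z|\le A$. In particular, $\mathsf P[D=0]\ge c$.*

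*Proof.* (i) For a sum of independent centred variables, the squared $\psi_2$ norm is at most a constant times the sum of the squared $\psi_2$ norms. This settles design (I) and the pairs.

In design (M), $X_{j_1},X_{j_2},\dots$ is a Markov chain with initial and transition probabilities at least $1/K$. The martingale increments $d_s$ of $q$ along this chain are functions of $(X_{j_{s-1}},X_{j_s})$. Each value of such a pair has probability at least $K^{-2}$, so $\|d_s\|_\infty\le K\|d_s\|_2$. The Azuma–Hoeffding inequality gives $\|q-\mathsf Eq\|_8\le C\|q\|_2$.

Likewise, $\|g_j\|_\infty\le\sqrt K\|g_j\|_2$. Two copies of the chain can be coupled at each step with probability at least $1/K$. Hence $|\mathrm{Cov}(g_j,g_l)|\le C(1-1/K)^{|j-l|}\|g_j\|_2\|g_l\|_2$, and partial sums have bounded variance. They belong to a dictionary, so their $L^8$ norms are bounded too. The same applies to the $f_j$.

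(ii) Since $\mathsf P[|Z|\le2A]\ge1/2$, it suffices to bound $F(y+1)-F(y)$ from below for $|y|\le3A$. If no uniform bound existed, Montel's theorem would give a limit of links that is constant on a unit interval, and hence constant. But every link satisfies $F(2K^2)-F(-2K^2)\ge1/(2K)$. Finally, $\mathsf P[D=0]\ge\mathsf E[F(W+S+1)-F(W+S)]$. ∎

**Lemma 2.** *If $\log p\le n^{1-2a}$, then with probability tending to one uniformly, the set $H$ in Algorithm 1 satisfies $\max_{j\notin H}\|g_j\|_2\le C_0n^{-a}$, where $C_0$ depends only on $K$.*

*Proof.* We first show that

$$c\|g_j\|_2\le s_j\le C\|g_j\|_2. \tag{5}$$

In design (I), put $F_j(x)=\mathsf EF(x+W+S-g_j)$. Then $0\le F_j'\le C$. The density bound on $W$ gives

$$F_j'(x)\ge K^{-1}\mathsf E\big[F(x+1+S-g_j)-F(x+S-g_j)\big].$$

By Lemma 1(ii), $F_j'$ is bounded below on each compact set, uniformly in $j$ and the model. Now

$$\mathrm{Cov}(X_j,D)=\mathsf E\big[(F_j(g_j)-F_j(0))(X_j-\mathsf EX_j)\big],$$

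which gives the upper bound in (5).

Write $g_j=\beta_j^\top(X_j-\mathsf EX_j)$, so that $\|\beta_j\|\le\sqrt K\|g_j\|_2$. Since $\mathsf Eg_j^4\le C\mathsf Eg_j^2$, we can choose a constant $A$ with $\mathsf E[g_j^2\mathbf 1(|g_j|\le A)]\ge\mathsf Eg_j^2/2$. Then

$$\|\beta_j\|\,s_j\ge\mathsf E\big[(F_j(g_j)-F_j(0))g_j\big]\ge c\|g_j\|_2^2,$$

which gives the lower bound.

In design (M), $X_j$ is independent of the other characteristics given $N_j$. Thus $\mathsf P[D=1\mid X_j=x,N_j=y]=F_{j,y}(g_j(x))$, where $F_{j,y}$ is defined like $F_j$ but conditionally on $N_j=y$. That event has probability at least $K^{-2}$, so $\mathsf E[|S-g_j|\mid N_j=y]\le C$. The same argument gives $c\le F_{j,y}'\le C$ on $[-K,K]$, which contains the range of $g_j$. The oscillation of $g_j$ lies between $\|g_j\|_2$ and $2\sqrt K\|g_j\|_2$, and (5) follows.

Next we bound the estimation error. In design (I), the centred versions of $X_j$ and $D(X_j-\mathsf EX_j)$ are sub-Gaussian vectors. A net argument gives $|\hat s_j-s_j|\le C\sqrt{(n^{1/5}+x)/n}$ with probability at least $1-Ce^{-x}$, for $1\le x\le 2n$. In design (M), the same bound follows from Hoeffding's inequality applied to at most $K^3$ cells, each of probability at least $K^{-3}$. Taking $x=2n^{1-2a}$ and a union bound gives $\max_j|\hat s_j-s_j|\le Cn^{-a}$ with probability tending to one.

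If $h=p$, there is nothing to prove. Otherwise $\sum_js_j^2\le C$ implies that some $l\in H$ has $s_l\le Ch^{-1/2}\le Cn^{-a}$. Every $j\notin H$ has $\hat s_j\le\hat s_l$, and (5) completes the proof. ∎

## A.2 The expansion

We say that a pair of random variables $(u,V)$ has an *expansion of order $k$ with size $A$ and scale $\tau$* if there are numbers $\theta_0=\mathsf Eu,\theta_1,\dots,\theta_k$ such that $|\theta_r|\le A\tau^r$ and

$$\Big|\mathsf E[u\Lambda(V)]-\sum_{r=0}^k\theta_r\,\mathsf E\Lambda^{(r)}(V)\Big|\le A\tau^{k+1}\|\Lambda^{(k+1)}\|_\infty \tag{6}$$

for every smooth $\Lambda$ that is bounded together with each of its derivatives. If $V'$ is independent of $(u,V)$, conditioning on $V'$ shows that $(u,V+V')$ has the same expansion.

In design (M), a *segment* is a maximal run of consecutive indices outside $H$. Given $X_H$, the segments are independent. The law of a segment depends only on its one or two neighbours in $H$.

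**Lemma 3.** *(i) If $\|V\|_{2k+2}\le\tau$, then $(u,V)$ has an expansion of order $k$ with size $C\|u\|_2$ and scale $\tau$. The $\theta_r$ are the coefficients of the formal power series $\mathsf E[ue^{zV}]/\mathsf E[e^{zV}]$.*

*(ii) In design (M), condition on $X_H$ and fix an index $j$ in a segment $\mathcal S$. Put*

$$V=\sum_{l\in\mathcal S}g_l,\qquad\tau_j=\sum_{l\in\mathcal S}\frac{\|g_l\|_\infty}{(1+|l-j|)^2},\qquad I_i=\{l\in\mathcal S:|l-j|\le i\}.$$

*If $u$ is a function of the coordinates in $I_{i_0}$, then $(u,V)$ has an expansion of order $k$ with size $C\|u\|_\infty$ and scale $(1+i_0)^2\tau_j$.*

*Proof.* (i) Define $\theta_0,\dots,\theta_k$ recursively by

$$\frac{\mathsf E[uV^s]}{s!}=\sum_{r=0}^s\theta_r\frac{\mathsf EV^{s-r}}{(s-r)!},\qquad s=0,\dots,k.$$

By induction, $|\theta_r|\le C\|u\|_2\tau^r$. The left side of (6) vanishes for polynomials of degree at most $k$. Subtract from $\Lambda$ its Taylor polynomial of degree $k$ at zero. The $r$-th derivative of the remainder is at most $\|\Lambda^{(k+1)}\|_\infty|x|^{k+1-r}$ in absolute value. The Cauchy–Schwarz inequality then gives (6).

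(ii) Let $\mathsf E_i$ denote expectation given all coordinates outside $I_i$. For $i\ge i_0$, $\mathsf E_iu$ depends only on the neighbours of $I_i$.

Given the right neighbour, the coordinates in $I_i$ form a Markov chain from left to right. By Bayes' rule, its transition probabilities are at least $K^{-2}$. The same holds from right to left given the left neighbour. Change one neighbour at a time and couple the two chains. With $\rho=1-K^{-2}$, we obtain

$$|\mathsf E_iu-\mathsf Eu|\le4\rho^{i-i_0}\|u\|_\infty.$$

Set $u_{i_0}=u-\mathsf E_{i_0}u$, and $u_i=\mathsf E_{i-1}u-\mathsf E_iu$ for $i>i_0$. Then $u-\mathsf Eu=\sum_{i\ge i_0}u_i$ is a finite sum. Each $u_i$ is a function of the coordinates in $I_{i+1}$, with $\mathsf E_iu_i=0$ and $\|u_i\|_\infty\le C\rho^{i-i_0}\|u\|_\infty$.

Let $V_i=\sum_{l\in I_i}g_l$, so that $|V_i|\le(1+i)^2\tau_j$. Since $V-V_i$ involves only coordinates outside $I_i$, we have $\mathsf E[u_i\Lambda(V-V_i)]=0$. Expanding $\Lambda(V-V_i)$ around $V$ gives

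$$\mathsf E[u_i\Lambda(V)]=-\sum_{r=1}^k\frac{\mathsf E[u_i(-V_i)^r\Lambda^{(r)}(V)]}{r!}+O\Big(\|u_i\|_\infty\{(1+i)^2\tau_j\}^{k+1}\|\Lambda^{(k+1)}\|_\infty\Big).$$

We now use induction on $k$, simultaneously for all $i_0$ and $u$. For $k=0$ the sum is empty. For $k\ge1$, apply the result of order $k-r$ to $u_i(-V_i)^r$, with radius $i+1$ and test function $\Lambda^{(r)}$.

This writes $\mathsf E[u_i\Lambda(V)]$ as a combination of $\mathsf E\Lambda^{(s)}(V)$, $1\le s\le k$, with coefficients at most $C\|u_i\|_\infty\{(2+i)^2\tau_j\}^s$. The error is at most $C\|u_i\|_\infty\{(2+i)^2\tau_j\}^{k+1}\|\Lambda^{(k+1)}\|_\infty$. Sum over $i$, using $\sum_{i\ge i_0}\rho^{i-i_0}(2+i)^{2s}\le C(1+i_0)^{2s}$ for $s\le k+1$. ∎

*Proof of Proposition 1.* Let $U^\circ=U-\epsilon_0$, which is independent of $W$. Assumption 3 gives

$$\mathsf E[DU\mid W=w,X_H]=\mathsf E[U^\circ F(w+S)\mid X_H].$$

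Condition on $X_H$. Let $V=S-\sum_{j\in H}g_j$ and $\Lambda(x)=F(w+\sum_{j\in H}g_j+x)$. Then $\mathsf E[\Lambda^{(r)}(V)\mid X_H]=\partial_w^r\pi(w,X_H)$.

The variable $U^\circ$ is an element of $\mathcal Q(H)$ plus a sum of terms $u$, each equal to some $f_j$, $j\notin H$, or some $\epsilon_l$, $l\ge1$. By Lemma 3 and the remark after (6), each $(u,V)$ has an expansion of order $k$. Its size is $A_u=C\|u\|_2$, with the unconditional norm. Its scale $\tau_u$ is $C\|v_l\|_{\psi_2}$ for a pair, $C\|g_j\|_2$ in design (I), and $\tau_j$ in design (M). In all cases,

$$\sum_uA_u^2\le C,\qquad\sum_u\tau_u^2\le C,\qquad\max_u\tau_u\le Cn^{-a},$$

where design (M) uses Young's convolution inequality. The errors add up to at most $C\sum_uA_u\tau_u^{k+1}\le Cn^{-ak}$.

For $r\ge1$, let $q_r$ be the sum of the coefficients $\theta_r$. Then $|q_r|\le\sum_uA_u\tau_u^r\le C$. The terms of order zero add up to $q_0=\mathsf E[U\mid X_H]$, and $\|q_0\|_2\le\|U\|_2\le C$.

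In design (I), the coefficients do not depend on $X_H$. In design (M), those that come from a segment depend only on its neighbours in $H$. Hence every $q_r$ belongs to $\mathcal Q(H)$. ∎

## A.3 The rank condition

*Proof of Proposition 2.* Here the constants do not depend on $m$. Define $G(z)=\mathsf E[F(z+S)QQ^\top]$, which is analytic in the strip with $\|G\|\le K$. The derivatives of $\varphi$ of order below $k$ vanish at 0 and 1. Integration by parts therefore gives

$$B\gamma=\int_0^1\varphi(w)\otimes T(w)\,dw,\qquad T(z)=G(z)(\gamma_0+z\gamma_We_1)+\sum_{r=1}^kG^{(r)}(z)\gamma_r,$$

where $e_1$ is the first coordinate vector.

*Step 1: behaviour at infinity.* For a unit vector $u$ and $x>0$, Lemma 1(i) and Markov's inequality give

$$\big|u^\top\{G(\pm x)-F(\pm\infty)I\}u\big|\le\|u^\top Q\|_4^2\,\|F(\pm x+S)-F(\pm\infty)\|_2\le Cx^{-1/2}.$$

For $1\le r\le k$, the derivative $G^{(r)}$ differs from the $r$-th difference quotient of $G$ with step $t$ by $O(t)$, because $G^{(r+1)}$ is bounded. Letting first $x\to\infty$ and then $t\to0$ shows that $G^{(r)}(\pm x)\to0$ uniformly.

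Hence there is a decreasing function $\kappa(x)\to0$, common to all models and dictionaries, that bounds $\|G(\pm x)-F(\pm\infty)I\|$ and $\|G^{(r)}(\pm x)\|$ for $1\le r\le k$.

*Step 2: analytic continuation.* Increasing $m$ only adds rows to $B$. If the proposition fails, there is thus a sequence of models, dictionaries and unit vectors $\gamma$ along which $m\to\infty$ and $\|B\gamma\|\to0$. All limits below are along this sequence.

For any sequence of unit vectors $u$, the scalar functions $u^\top T$ are analytic and uniformly bounded on compact subsets of the strip. By Montel's theorem, every subsequence has a locally uniform limit point. That limit is orthogonal on $[0,1]$ to $w^{k+l}(1-w)^k$ for every $l\ge0$. It vanishes on $[0,1]$ by the Weierstrass theorem, and hence on the strip.

Fix a real $x$ and take $u$ parallel to $T(x)$. We conclude that $\|T(x)\|\to0$ for every real $x$.

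*Step 3: the coefficients vanish.* Since $F(\infty)\ge1/K$, evaluating $T$ at a large $x$ gives

$$\limsup\|\gamma_0+x\gamma_We_1\|\le C\kappa(x).$$

The same bound holds with $2x$ on the left. Subtracting and letting $x\to\infty$ gives $\gamma_W\to0$ and $\|\gamma_0\|\to0$.

Suppose that $\|\gamma_0\|,\dots,\|\gamma_{r-1}\|\to0$ for some $1\le r\le k$. Put

$$T_s=\sum_{i=r}^kG^{(i-s)}\gamma_i,\qquad s=0,\dots,r.$$

These functions are uniformly bounded on the real line, $T_s'=T_{s-1}$, and $\|T_0\|\to0$ pointwise.

If $\|T_{s-1}\|\to0$ pointwise, dominated convergence gives $\|T_s(y)-T_s(-x)\|\to0$ for all $x,y$. For $s<r$ we have $\|T_s(-x)\|\le C\kappa(x)$, so $\|T_s\|\to0$ pointwise. Iterating up to $s=r$ yields $\|T_r(x)-T_r(-x)\|\to0$. On the other hand,

$$\big\|T_r(x)-T_r(-x)-\{F(\infty)-F(-\infty)\}\gamma_r\big\|\le C\kappa(x),$$

and $F(\infty)-F(-\infty)\ge1/K$. Hence $\|\gamma_r\|\to0$. By induction $\|\gamma\|\to0$, which contradicts $\|\gamma\|=1$. ∎

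## A.4 Asymptotic normality

*Proof of Theorem 1.* By Lemma 2, it suffices to prove the result along an arbitrary sequence of models and of fixed sets $H$, of size $h$, that satisfy its conclusion. By invariance, take $Q$ orthonormal with first element 1. Its dimension satisfies $d\le Cn^{2a+1/5}\le Cn^{3/10}$, so $d^3=o(n)$.

Define $\gamma^\circ$ by $\gamma_W^\circ=b$ and $Q^\top\gamma_r^\circ=q_r$. Then $\|\gamma^\circ\|\le C$ and $\mu=\mathsf E[R^\top\gamma^\circ]$. Write $\psi_i=\psi(O_i;\gamma^\circ)$ and $\Psi(w)=\mathsf E[\psi_i\mid W_i=w]$.

*Step 1: population bounds.* For $w\in[0,1]$,

$$\Psi(w)=\varphi(w)\otimes\mathsf E[U^\circ F(w+S)Q]-\sum_{r=0}^k(-1)^r\varphi^{(r)}(w)\otimes G(w)\gamma_r^\circ.$$

Bessel's inequality gives $\|\mathsf E[ZQ]\|\le\|Z\|_2$ for every $Z$. Hence $\Psi(w)$ and $\mathsf E[J\mid W=w]$ are bounded and Lipschitz on $[0,1]$, with constants that do not depend on $d$. Integration by parts and Proposition 1 give

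$$\Big\|\int_0^1\Psi(w)\,dw\Big\|\le Cn^{-ak}=o(n^{-1/2}).$$

By Lemma 1(i) and Hölder's inequality, $\mathsf E[(u^\top\psi_i)^4\mid W_i]\le C$ for every unit vector $u$. Each entry of $J$ also has a bounded second moment given $W$.

*Step 2: the weights.* Let $\omega^\circ(w)=1/(M\,\mathsf P[W\in\text{bin of }w])$ on $[0,1]$, and zero elsewhere. Then $\omega^\circ\le K$. Each bin has expected count at least $cn^{1/3}$, so Chernoff's bound and a union bound show that all bins are nonempty with probability tending to one, and

$$\max_i|\omega_i-\omega^\circ(W_i)|=o_p(1).$$

For a Lipschitz function $L$, both $n^{-1}\sum_i\omega_iL(W_i)$ and $\mathsf E[\omega^\circ(W)L(W)]$ are then within $O(1/M)$ of $\int_0^1L$. Since $1/M=o(n^{-1/2})$,

$$\hat\psi(\gamma^\circ)=\frac1n\sum_i\omega_i\{\psi_i-\Psi(W_i)\}+o_p(n^{-1/2}). \tag{7}$$

*Step 3: linearisation.* Computing second moments entry by entry, conditionally on the $W_i$ where weights appear, gives

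$$\|\hat\psi(\gamma^\circ)\|+\|\bar R-\mathsf ER\|=O_p(\sqrt{d/n}),\qquad\|\hat B-B\|+\|\hat\Omega-I\|=O_p(d/\sqrt n).$$

Let $\Gamma=(B^\top B)^{-1}B^\top$. By Proposition 2 and $\|B\|\le C$, we have $\|\Gamma\|\le C$ and $\|\hat\Gamma-\Gamma\|=O_p(d/\sqrt n)$. Since $\hat\gamma-\gamma^\circ=\hat\Gamma\hat\psi(\gamma^\circ)$,

$$\hat\mu-\mu=(\bar R-\mathsf ER)^\top\gamma^\circ+\lambda^\top\hat\psi(\gamma^\circ)+O_p(d^{3/2}/n),\qquad\lambda=\Gamma^\top\mathsf ER.$$

Here $\|\lambda\|\le C$, and the remainder is $o_p(n^{-1/2})$.

Insert (7). Replacing $\omega_i$ by $\omega^\circ(W_i)$ changes the scalar sum by a term with conditional mean zero and conditional variance $o_p(1/n)$. Therefore

$$\hat\mu-\mu=\frac1n\sum_i\xi_i+o_p(n^{-1/2}),\qquad\xi_i=R_i^\top\gamma^\circ-\mu+\omega^\circ(W_i)\lambda^\top\{\psi_i-\Psi(W_i)\}.$$

Since $\mathsf P[D=0]\ge c$, the delta method gives the same representation for $\hat\nu-\nu$, with

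$$\zeta_i=\frac{\xi_i-(D_iY_i-\mathsf E[DY])+\nu(D_i-\mathsf ED)}{1-\mathsf ED}.$$

Both $\xi_i$ and $\zeta_i$ are i.i.d., centred, and have bounded fourth moments.

*Step 4: the variances do not degenerate.* The variable $\xi$ is affine in $\epsilon_0$ with slope

$$\varpi=\omega^\circ(W)\,D\,\lambda^\top\{\varphi(W)\otimes Q\}.$$

The slope and intercept depend only on the conditioning variables in Assumption 3. Let $e$ be the parameter vector with $\gamma_0=e_1$ and all other components zero. Then

$$\mathsf E\varpi=\lambda^\top Be+O(1/M)=\mathsf ER^\top e+O(1/M)=1+o(1).$$

Hence $\mathrm{Var}(\xi)\ge\mathsf E\varpi^2/K\ge(1+o(1))/K$. The slope of $\zeta$ is $(\varpi-D)/(1-\mathsf ED)$, whose mean is also $1+o(1)$, so the same bound holds for $\mathrm{Var}(\zeta)$. Lyapunov's central limit theorem applies to both sums.

*Step 5: variance estimation.* Let $|\cdot|_n$ denote the root mean square over the second subsample, and let $\eta_i=\lambda^\top\psi_i$. We have

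$$\|\hat\Gamma^\top\bar R-\lambda\|=O_p(d/\sqrt n),\qquad\|\hat\gamma-\gamma^\circ\|=O_p(\sqrt{d/n}).$$

The root mean squares of $\|\psi_i\|$ and $\|R_i\|$ are $O_p(\sqrt d)$, and that of $\|J_i\|$ is $O_p(d)$. Thus $|\hat\eta_i-\eta_i|_n=O_p(d^{3/2}/\sqrt n)=o_p(1)$ and $|R_i^\top(\hat\gamma-\gamma^\circ)|_n=o_p(1)$.

Subtracting bin averages is an orthogonal projection and does not increase $|\cdot|_n$. The bin average of $\eta_i$ differs from $\lambda^\top\Psi(W_i)$ by $O_p(M^{-1}+\sqrt{M/n})$ in $|\cdot|_n$. Together with Step 2, this gives $|\hat\xi_i-\xi_i|_n=o_p(1)$, and then $|\hat\zeta_i-\zeta_i|_n=o_p(1)$.

The bounded fourth moments now imply $\hat\sigma_\mu^2-\mathrm{Var}(\xi)=o_p(1)$ and $\hat\sigma_\nu^2-\mathrm{Var}(\zeta)=o_p(1)$. ∎

## A.5 Lower bounds

*Proof of Theorem 2.* Fix $A>0$ and a small $\alpha\in(0,1/6)$. Let $\Phi$ be the standard normal distribution function. The odd derivatives of $\Phi$ span $\Phi'$ times the even polynomials, and these are dense in $C[0,1]$. Choose $N$ and $\vartheta_1,\dots,\vartheta_N$ such that

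$$\sup_{w\in[0,1]}\Big|\Phi(w)-\sum_{r=1}^N\vartheta_r\Phi^{(2r-1)}(w)\Big|\le\alpha. \tag{8}$$

Constants may now depend on $A$ and $\alpha$. Put $t^2=\min(1,n^{-1}\log p)/\log n$. Then

$$t\to0,\qquad t=n^{-o(1)},\qquad nt^2=o(\log p).$$

*Step 1: confounders that mimic a change of level.* Let $Z_1,\dots,Z_N$ be independent random signs, and let $V=t\sum_{l=1}^NlZ_l$. Take $W$ uniform on $[0,1]$ and $\epsilon,v$ standard normal, all independent. Consider

$$D=\mathbf 1(W+V+v>0),\qquad Y=\Delta(Z)+\epsilon.$$

Under hypothesis 0, $\Delta=0$. Under hypothesis 1, $\Delta(Z)=\delta(1-y^\top Z)$, where $\delta=3A/\sqrt n$ and $y$ is chosen as follows.

Write $\tanh z=\sum_{r\ge1}\beta_rz^{2r-1}$, and recall that every $\beta_r$ is nonzero. Let $y$ solve the Vandermonde system

$$\sum_{l=1}^Ny_l\,\beta_r(tl)^{2r-1}=\vartheta_r,\qquad r=1,\dots,N.$$

Then $\|y\|\le Ct^{1-2N}=n^{o(1)}$, so $\|\Delta\|_\infty\le n^{-1/2+o(1)}$.

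Apply Lemma 3(i) with order $2N$ to each pair $(Z_l,tlZ_l)$, whose power series is $\tanh(tlz)$. Summing with weights $y_l$ gives

$$\mathsf E[y^\top Z\,\Phi(w+V)]=\sum_{r=1}^N\vartheta_r\,\mathsf E\Phi^{(2r-1)}(w+V)+O(t^2).$$

Since $|V|\le Ct$, (8) implies $|\mathsf E[D\Delta\mid W]|\le2\alpha\delta$ for large $n$. Also $\mathsf P[D=1\mid W]\ge1/3$, so $|\mathsf E[\Delta\mid W,D=1]|\le6\alpha\delta$.

Under hypothesis 0, $\mu=\nu=0$. Under hypothesis 1, $\mu=\delta$ and

$$\nu=\frac{\delta-\mathsf E[D\Delta]}{\mathsf P[D=0]}\ge(1-2\alpha)\delta.$$

Both targets thus differ by more than $2A/\sqrt n$ between the hypotheses.

*Step 2: the hypotheses are close when $Z$ is unobserved.* Let $\bar P_0,\bar P_1$ be the laws of $(W,D,DY)$. They share the law of $(W,D)$. Let $\Delta'$ be an independent copy of $\Delta$ given $(W,D)$. The formula for the $\chi^2$ divergence of a normal mixture, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives

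$$\chi^2(\bar P_1\,\|\,\bar P_0)=\mathsf E\big[D(e^{\Delta\Delta'}-1)\big]\le(6\alpha\delta)^2+\|\Delta\|_\infty^4.$$

The last term is $o(1/n)$. For $2n$ observations, the divergence is at most $\exp(648A^2\alpha^2)-1+o(1)$.

*Step 3: hiding $Z$ among the characteristics.* Let $X$ consist of $p$ independent signs, and set $Z=X_{\mathcal J}$ for an ordered $N$-tuple $\mathcal J$ of distinct indices. For large $n$, both hypotheses define models in the stated submodel. Draw $\mathcal J$ uniformly.

Fix a hypothesis $i$. Let $L_{\mathcal J}$ be the likelihood ratio of one observation with respect to the reference law under which $X$ is independent of $(W,D,DY)\sim\bar P_i$. For disjoint $\mathcal J,\mathcal J'$, integrating over $X$ first shows that $\mathsf E[L_{\mathcal J}L_{\mathcal J'}]=1$ under the reference law.

In general, $\mathsf E[L_{\mathcal J}L_{\mathcal J'}]\le\mathsf EL_{\mathcal J}^2$. By convexity, $\mathsf EL_{\mathcal J}^2-1$ is at most the largest $\chi^2$ divergence between the laws of $(W,D,DY)$ given two values of $Z$. These laws have selection probabilities that stay away from zero and one and differ by $O(t)$. Their normal means differ by $o(t)$. Hence $\mathsf EL_{\mathcal J}^2\le1+Ct^2$.

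Two independent tuples overlap with probability at most $N^2/p$. For $2n$ observations, the divergence of the mixture from the reference law is therefore at most

$$\frac{N^2}{p}\exp(2Cnt^2)\to0.$$

By Steps 2 and 3, the limit superior of the total variation distance between the two mixtures can be made arbitrarily small by the choice of $\alpha$. An estimator within $A/\sqrt n$ of the target identifies the hypothesis. Its two error probabilities thus sum to at least one minus that distance. Letting $\alpha\to0$ completes the proof. ∎

*Proof of Proposition 3.* (a) Take $W$ uniform on $[0,1]$ and independent standard normal $X_j,\epsilon_0,v_0$. Let

$$Y=Z+\epsilon_0,\qquad D=\mathbf 1(W+Z+v_0>0).$$

Under the null, $Z=n^{-1/2}\sum_{j\in\mathcal J}X_j$ for a uniformly drawn set $\mathcal J$ of size $n$, and the errors are $(\epsilon_0,v_0)$. Under the alternative, $Z$ is an independent, unobserved standard normal variable. The errors $(Z+\epsilon_0,Z+v_0)$ then have correlation $1/2$. Splitting $Z$ into $n$ i.i.d. pieces verifies Assumption 3.

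The data are a function of $W$, $X$, $T=Z+(\epsilon_0+v_0)/2$ and $\epsilon_0-v_0$. Only the dependence between $T$ and $X$ differs between the hypotheses. Under the null, $T$ and $Z$ have squared correlation $2/3$.

Let $L_{\mathcal J}$ be the likelihood ratio of $(T,X)$ with respect to the alternative. Its Hermite expansion gives

$$\mathsf E[L_{\mathcal J}L_{\mathcal J'}]=\Big(1-\frac{2|\mathcal J\cap\mathcal J'|}{3n}\Big)^{-1}\le\exp\Big(\frac{2|\mathcal J\cap\mathcal J'|}{n}\Big).$$

The overlap is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding (1963), Theorem 4). For $2n$ observations,

$$1+\chi^2\le\mathsf Ee^{4|\mathcal J\cap\mathcal J'|}\le\{1+(e^4-1)n/p\}^n\to1.$$

The null mixture and the alternative therefore have total variation distance tending to zero.

(b) Use Steps 1 and 2 of the previous proof with $t=1/\log n$. Let $\Xi$ be uniform on the sign cube with $p+1$ points, and let $X_1,\dots,X_p$ be the products of its coordinates over all nonempty subsets. These are pairwise independent signs. They form an orthonormal basis of the centred functions of $\Xi$.

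For a permutation $\sigma$ of the cube, let $Z$ be the first $N$ coordinates of $\sigma(\Xi)$. The $Z_l$ are independent signs, and they are linear in $X$ with orthonormal coefficient vectors. Both hypotheses thus satisfy all the assumptions for large $n$, with pairwise independence in place of mutual independence.

Draw $\sigma$ uniformly. Given that $\Xi_1,\dots,\Xi_{2n}$ are distinct, their images form a uniform tuple of distinct points, independent of the $\Xi_i$. Independent uniform draws have the same law given no ties. Each mixture is therefore within $O(n^2/p)=o(1)$ in total variation of the law under which $X$ is independent of $(W,D,DY)$. This replaces Step 3, and the conclusion follows as before. ∎
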